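# Rational approximation and the estimation of a parametric hazard function with covariate measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A censored failure time has hazard $\eta_\gamma(t)f_\beta(Z)$, and $Z$ is seen only through $U=Z+\varepsilon$, where $\varepsilon$ has a known density. Martin-Magniette and Taupin bounded the quadratic risk for $\theta=(\beta,\gamma)$ by Fourier approximation of $f_\beta$. We construct an estimator that retains their bound and satisfies two further bounds, with no tail or smoothness condition on $Z$. Both assume that the characteristic function of $\varepsilon$ has modulus at least $A^{-1}e^{-A|u|^\rho}$, with $1<\rho\le2$.

First, let $f_\beta$ be continuous with at most exponential growth, and let the hazard curves have boundedly many crossings of finite order. The risk is then controlled by *rational* approximation of $f_\beta$, with degree of order $\log n/\log\log n$.

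Second, let $f_\beta$ be analytic with controlled growth in the two half-planes $|\Re z|>a$. If each of them identifies $\theta$ and $Z$ has mass there, the risk is at most $\exp\{-(\frac12-o(1))\Xi_n\}$, where
$$\Xi_n=\Big(\frac{\pi\rho}{\rho-1}\Big)^2\frac{\log n}{(\log\log n)^2}.$$
The constant $\frac12$ becomes $1$ when both branches are entire with the same growth. For Gaussian or symmetric stable errors, with censoring allowed to depend on $Z$, both constants are optimal: the first over its class, the second already for the Laplace relative risk.

## 1. Introduction

Consider a failure time $T$ whose hazard, given a real covariate $Z$, is
$$\lambda_\theta(t,Z)=\eta_\gamma(t)f_\beta(Z),\qquad \theta=(\beta,\gamma).$$
Follow-up stops at a censoring time $C\le\tau$, which may depend on $Z$. The data are $n$ independent copies of
$$X=\min(T,C),\qquad D=\mathbf 1_{T\le C},\qquad U=Z+\varepsilon .$$
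The density $f_\varepsilon$ is known and the law of $(Z,C)$ is not. The goal is to estimate the true value $\theta^0$.

Martin-Magniette and Taupin [11] minimize a deconvolved least squares criterion with a fixed weight $W$. Their Theorem 4.1 bounds the risk through the Fourier transforms of $Wf_\beta$, $Wf_\beta^2$ and their derivatives in $\beta$. With Gaussian errors it gives the parametric rate for exponential and polynomial relative risks, but slow rates for many others. For instance, for the Laplace relative risk $1+\beta(e^{-|z|/2}-1)$ they obtain $\exp\{-c(\log n)^{r/2}\}$ with $r<1$. They give no lower bound.

### 1.1. Our results

We let the weight depend on $n$, and take it to be the denominator of a rational approximation of the hazard. Suppose that $P_2/P_1$ runs between two competing hazard curves and that $P_1$ has the sign of their difference. Then $P_1\lambda-P_2$ is positive for one curve and negative for the other, at every $z$. This separates the two parameters whatever the law of $(Z,C)$. After multiplication by a cutoff, polynomials of degree $c\log n/\log\log n$ can be deconvolved at a cost smaller than $\sqrt n$.

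This leads to three results.

* **Theorem 4.1** keeps the bound of [11] and adds, under a condition on crossings, a bound by rational approximation. When a derivative of $f_\beta$ has bounded variation, it improves the power of $\log n$ (Corollary 4.1).
* **Theorem 4.2** treats relative risks that are analytic and identify $\theta$ at both ends of the line. They may be merely measurable in between.
* **Theorem 5.1** gives matching lower bounds, for errors that include the Gaussian and symmetric stable laws.

For the Laplace relative risk with Gaussian errors and the usual baselines, the minimax quadratic risk over the laws of Section 5 is thus
$$\exp\Big\{-(4\pi^2+o(1))\frac{\log n}{(\log\log n)^2}\Big\}.$$
This is faster than the rate in [11], and slower than every power of $n$.

### 1.2. Previous results and ideas

The closest works are [11] and its regression counterpart by Butucea and Taupin [5]. Both observe, for a Cauchy-shaped function, that a weight can clear a fixed denominator. That observation is our starting point.

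Corrected scores [13] rely on the exponential form of the Cox model. Agami, Zucker and Spiegelman [1] compare bias corrections for a Cox model with a changepoint, working with a normal covariate. Chen, Gu and Kwon [7] exclude polynomial rates for a regression coefficient on a non-analytic function of a noisy covariate. We know of no published result giving the rates above.

Several of our tools are borrowed. Minimum distance estimation over a latent law is classical [2], and exact moment conditions free of that law are studied in [3]. Polynomial approximation and moment matching under Gaussian noise come from [6, 10]. Meister [12] showed that compact support speeds up deconvolution. Products with geometrically spaced zeros are due to Newman [14], and were extended to more general singularities by Gonchar [9]. We also use the Hermite–Walsh formula [17] and Chebyshev–Markov rational functions [4].

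Sections 2 and 3 give the model and the estimator, and Sections 4 and 5 the upper and lower bounds. Examples follow in Section 6, and proofs in Sections 7 and 8.

## 2. Model, assumptions and notations

**Notation.** We write $\phi^*(u)=\int e^{iuz}\phi(z)\,dz$, $N(t)=\mathbf 1_{X\le t,D=1}$ and $Y(t)=\mathbf 1_{X\ge t}$. The parameter set $\Theta$ is compact. The covariate lies in a known closed interval $\mathcal Z$, which may be $\mathbb R$. The letter $Q$ denotes a law of $(Z,C)$ on $\mathcal Z\times[0,\tau]$, and $Q^0$ is the true law.

Fix $A\ge1$ and $1<\rho\le 2$, and put
$$\ell=\log n,\qquad L=\ell^{1-1/\rho}\log\ell,\qquad \mathcal Z_n=\mathcal Z\cap[-L,L].$$
Then $\Xi_n\sim\pi^2\ell/\log^2L$.

The positive constants $c$ and $K$ may change from line to line. They, and all $o(1)$ terms, depend only on the constants in the assumptions and on an auxiliary number $\alpha$. The bounds are therefore uniform over the models and true values that satisfy the assumptions.

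**Model assumptions.**

**(A1)** Given $(Z,C)$, the time $T$ has hazard $\lambda_{\theta^0}(\cdot,Z)$. The error $\varepsilon$ is independent of $(Z,T,C)$.

**(A2)** For all $\theta\in\Theta$, we have $\eta_\gamma\ge0$, $\int_0^\tau\eta_\gamma\le A$, and $0\le f_\beta(z)\le Ae^{A|z|}$ on $\mathcal Z$.

**(A3)** There is a Borel set $J\subset\mathcal Z\cap[-A,A]$ of measure at least $1/A$ on which $Q^0(C=\tau,Z\in dz)\ge dz/A$.

**(N1)** $|f_\varepsilon^*(u)|\ge A^{-1}\exp(-A|u|^\rho)$ for all $u$.

Assumption (A3) holds for some $A$ as soon as $Z$ has a density and $Q^0(C=\tau)>0$.

We call $t\in[0,\tau-1/A]$ a *regular time* if, for all $\gamma$,
$$\eta_\gamma(t)\le A\quad\text{and}\quad|\eta_\gamma(t+s)-\eta_\gamma(t)|\le As\quad\text{for }0\le s\le1/A .$$
Identifiability will be expressed through
$$d_{\theta,t}(z)=\frac{\lambda_{\theta^0}(t,z)-\lambda_\theta(t,z)}{|\theta-\theta^0|}.$$

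## 3. Estimation procedure

Let $\mathbb H$ be the Hilbert space of $\mathbb C^2$-valued functions on $[0,\tau]\times\mathbb R$ that are square integrable for $dt\,du/(1+u^2)$. Define
$$\widehat M(t,u)=\frac1n\sum_{j=1}^ne^{iuU_j}\big(N_j(t),Y_j(t)\big),\qquad M(\theta,Q)=\mathbb E_{\theta,Q}\widehat M .$$
With the infimum taken over all laws $Q$, set
$$S_n(\theta)=\inf_Q\|\widehat M-M(\theta,Q)\|_{\mathbb H}^2,\qquad \widehat\Theta=\{\theta\in\Theta:S_n(\theta)<\ell^2/n\}.$$

Let $\tilde\theta$ be any initial estimator with values in $\Theta$, such as that of [11] or a constant. We choose $\hat\theta\in\widehat\Theta$ with
$$|\hat\theta-\tilde\theta|\le \operatorname{dist}(\tilde\theta,\widehat\Theta)+n^{-1/2},\tag{3.1}$$
and put $\hat\theta=\tilde\theta$ if $\widehat\Theta$ is empty. A measurable choice is obtained by selecting from a countable dense subset of $\{(\theta,M(\theta,Q))\}\subset\Theta\times\mathbb H$.

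The set $\widehat\Theta$ requires no weight or bandwidth, and no knowledge of $A$ or $J$. Rational functions appear only in its analysis.

## 4. Asymptotic properties

### 4.1. General results for the risk of $\hat\theta$

The next condition limits the number and the order of the crossings of two hazard curves.

**(R1)** Each $f_\beta$ is continuous on $\mathcal Z$, and there is a function $\omega(z)\ge e^{-A|z|}/A$ with the following property. For each $\theta\ne\theta^0$ there are a regular time $t$ and real numbers $z_1,\dots,z_\nu$, not necessarily distinct, with $0\le\nu\le A$, such that
$$|d_{\theta,t}(z)|\ge\omega(z)\prod_{j=1}^\nu\min\Big\{1,\frac{|z-z_j|}{1+|z_j|}\Big\},\qquad z\in\mathcal Z .$$

Let $\mathcal R_k$ be the set of quotients of real polynomials of degree at most $k$, and put
$$r_{n,k}=\sup_\beta\ \inf_{r\in\mathcal R_k}\ \sup_{z\in\mathcal Z_n}\frac{|f_\beta(z)-r(z)|}{\omega(z)} .$$

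**Theorem 4.1.** *Let $\hat\theta$ be defined by (3.1).*

*1) Under (A1), for any error law,*
$$\mathbb E|\hat\theta-\theta^0|^2\le8\,\mathbb E|\tilde\theta-\theta^0|^2+K/n .$$

*2) Assume (A1)–(A3), (N1) and (R1). For every $\alpha>0$ there is $c_0>0$ such that, whatever $\tilde\theta$ and for $n$ large,*
$$\mathbb E|\hat\theta-\theta^0|^2\le K\big\{(\log n)^\alpha\, r_{n,k}^2+n^{-c_0}\big\},\qquad k=\Big\lceil\frac{c_0\log n}{\log\log n}\Big\rceil .$$

When $\tilde\theta$ is the estimator of [11], the same $\hat\theta$ satisfies both their risk bound and the new one.

### 4.2. Rates for general smoothness classes

For an integer $s\ge2$, let $\mathcal V_s$ be the class of functions $f$ such that $f^{(s-2)}$ is a primitive of a function of total variation at most $A$ on $\mathcal Z$.

**Corollary 4.1.** *Assume (A1)–(A3), (N1), and (R1) with $\omega=1/A$. If every $f_\beta$ belongs to $\mathcal V_s$, then*
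$$\mathbb E|\hat\theta-\theta^0|^2\le(\log n)^{-2-2(s-1)/\rho+o(1)} .$$

### 4.3. Rates for relative risks with analytic ends

Here $\mathcal Z=\mathbb R$, and $a>0$ is fixed. We use the growth condition
$$|\phi(z)|\le A\exp\big(A|\Re z|+A|z|^{1/2}\big).\tag{4.1}$$

**(R2)** The restriction of each $f_\beta$ to $\{|z|>a\}$ extends holomorphically to $\{|\Re z|>a\}$ and satisfies (4.1) there. For each $\theta\neq\theta^0$ there is a regular time $t$ such that $d_{\theta,t}$ satisfies (4.1) on this set, and $\max|d_{\theta,t}|\ge1/A$ on each of the two intervals $\pm[a+1,a+2]$.

**(R3)** The two branches of each $f_\beta$ extend to entire functions $p_\beta^+$ and $p_\beta^-$ that satisfy (4.1) on $\mathbb C$.

On $[-a,a]$, only measurability and (A2) are required. Condition (R1) is not assumed.

**Theorem 4.2.** *Assume (A1)–(A3), (N1) and (R2), with $J\subset\{|z|\ge a+1/A\}$. Then, whatever $\tilde\theta$,*
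$$\mathbb E|\hat\theta-\theta^0|^2\le\exp\{-(\tfrac12-o(1))\,\Xi_n\}.$$
*If (R3) also holds, then*
$$\mathbb E|\hat\theta-\theta^0|^2\le\exp\{-(1-o(1))\,\Xi_n\}.$$

| Relative risk | Rate from [11] | Rate of $\hat\theta$ |
|---|---|---|
| Class $\mathcal V_s$ | $(\log n)^{-(2s-1)/\rho}$ | $(\log n)^{-2-2(s-1)/\rho+o(1)}$ |
| $(1+z^2)^\beta$ | $\exp\{-c(\log n)^{1/\rho}\}$ | $\exp\{-(\frac12-o(1))\Xi_n\}$ |
| Laplace | $\exp\{-c(\log n)^{r/\rho}\}$, $r<1$ | $\exp\{-(1-o(1))\Xi_n\}$ |

*Table 1. Risk bounds for supersmooth errors of order $\rho$, under the assumptions of Corollary 4.1 and Theorem 4.2. The first entry from [11] corresponds to Fourier decay $|u|^{-s}$.*

## 5. Optimality of the rates

### 5.1. Lower bounds

Let $\mathcal Z=\mathbb R$ and $J=[a+1,a+2]$. Let $\mathcal Q(A_1)$ be the set of laws under which $Z$ has a density bounded by $A_1$ and $Q(C=\tau,Z\in dz)\ge dz/A_1$ on $J$. The minimax risk is
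$$\mathcal M_n=\inf_{\check\theta}\ \sup_{\theta\in\Theta,\ Q\in\mathcal Q(A_1)}\mathbb E_{\theta,Q}|\check\theta-\theta|^2 .$$

**(N2)** The density $f_\varepsilon$ is positive and smooth, and for all integers $m\ge0$ and all real $z$,
$$\int\frac{f_\varepsilon^{(m)}(u-z)^2}{f_\varepsilon(u)}\,du\le A^{m+1}(m!)^{2/\rho}e^{Az^2}.$$

Gaussian laws ($\rho=2$) and symmetric stable laws of index $\rho$ satisfy (N1) and (N2), by Lemma 8.4. For a fixed model we also use the following condition.

**(R4)** There are points $(\beta_h,\gamma)\in\Theta$, $0\le h\le1/A$, with $|\beta_h-\beta_0|\ge h/A$, such that for all real $|z|>a$,
$$1/A\le f_{\beta_h}(z)\le A(1+|z|),\qquad |f_{\beta_h}(z)-f_{\beta_0}(z)|\le h\,|p_{\beta_0}^+(z)-p_{\beta_0}^-(z)| .$$

**Theorem 5.1.** *Assume (A1) and (N2), and let $A_1$ be a large enough constant. In 1) and 2) the hazard is $\theta f(z)$, where $\theta\in[1,2]$ and $f$ is known, with $\frac12\le f\le\frac32$.*

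*1) For each large $n$ there is $f\in\mathcal V_s$ such that $\mathcal M_n\ge c(\log n)^{-2-2(s-1)/\rho}$.*

*2) For each large $n$ there is a rational $f$ of degree $O(\log n/\log\log n)$, with $|f-1|\le\frac12$ on $\{|\Re z|>a\}$, such that $\mathcal M_n\ge\exp\{-(\frac12+o(1))\Xi_n\}$.*

*3) For every fixed model satisfying (A2), (R3) and (R4), $\mathcal M_n\ge\exp\{-(1+o(1))\Xi_n\}$.*

### 5.2. Comments

The models in 1) and 2) satisfy the assumptions of Corollary 4.1 and of the first part of Theorem 4.2 respectively, with constants free of $n$. So these two exponents are optimal over their classes, although a particular member may allow a faster rate. Part 3) concerns each model separately.

Part 2) also shows that the degree in Theorem 4.1 has the right order. Its model satisfies (R1) and has $r_{n,k}=0$ for some $k=O(\log n/\log\log n)$, yet $\mathcal M_n=n^{-o(1)}$.

The least favourable censoring depends on $Z$, as [11] permits. We claim no lower bound for censoring independent of $Z$. Models in which two distinct parameters give the same hazard on a half-line satisfy neither (R1) nor (R2), and only Theorem 4.1, 1) applies to them.

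## 6. Examples

Suppose that there are finitely many regular times $t_j$ such that $\eta_\gamma(t_j)\ge c$ and
$$c|\gamma-\gamma'|\le\max_j|\eta_\gamma(t_j)-\eta_{\gamma'}(t_j)|\le K|\gamma-\gamma'| .$$
This holds for constant and Weibull baselines, and for piecewise constant baselines with known knots, on compact parameter sets with positive levels. We always use a time $t_j$ attaining the maximum. The parameter $\beta$ ranges over a nondegenerate compact subinterval of $(0,\infty)$.

**Example 1. Piecewise monotone excess relative risk.** Let $f_\beta=1+\beta b$, where $b\ge0$ is Lipschitz, has finitely many monotone pieces, and satisfies $|b'|\ge c$ almost everywhere. Then $d=d_{\theta,t}=c_1+c_2b$, with $|c_1|+|c_2|\ge c$.

If $c_2=0$, (R1) is immediate. Otherwise let $z_j$ minimize $|d|$ on the $j$th piece. On that piece,
$$|d(z)|\ge|d(z_j)|+c|c_2||z-z_j|,\qquad |d(z_j)|+K|c_2|(1+|z_j|)\ge c .$$
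Hence (R1) holds with constant $\omega$. If $b$ is also convex, Corollary 4.1 applies with $s=2$. For Gaussian errors it gives $(\log n)^{-3+o(1)}$ in place of $(\log n)^{-3/2}$.

**Example 2. Analytic ends.** Let $f_\beta=e^{\beta b}$, where $b(z)$ is $\log(1+z^2)$, $\log(1+|z|)$, $\sqrt{|z|}$ or $\arctan z$. We may replace $b$ on $[-1,1]$ by any bounded measurable function. The difference of two log-hazards at a fixed time is a linear combination of $1$ and $b$, and these are linearly independent on each of $\pm[2,3]$. Hence (R2) holds with $a=1$.

**Example 3. Laplace and V-shaped relative risks.** Let $f_\beta(z)=1+\beta(e^{-|z|/2}-1)$ with $\beta<1$, as in Example 5 of [11], or let $f_\beta(z)=1+\beta|z|$. Condition (R3) is clear, and (R2) holds for any $a>0$, again by linear independence.

The difference $|p^+_\beta-p^-_\beta|$ equals $2\beta\sinh(|z|/2)$ or $2\beta|z|$, so (R4) holds with $\beta_h=\beta_0(1+h)$. Under (N1) and (N2) we conclude that $\log\mathcal M_n\sim-\Xi_n$.

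## 7. Proofs

Throughout, $n$ is large. Let
$$\mathcal E=\{\|\widehat M-M(\theta^0,Q^0)\|_{\mathbb H}<\ell/\sqrt n\}.$$
The summands of $\widehat M$ are bounded in $\mathbb H$, so this norm has mean at most $K/\sqrt n$. The bounded differences inequality gives $\mathbb P(\mathcal E^c)\le K/n$. Since $\Theta$ is bounded, $\mathcal E^c$ contributes $O(1/n)$ to the risk. On $\mathcal E$, both $\theta^0$ and $\hat\theta$ belong to $\widehat\Theta$.

### 7.1. A separation principle

**Proposition 7.1.** *Assume (A1)–(A3) and (N1), and fix $\alpha>0$. Let $\theta\in\Theta$, let $t_0$ be a regular time, and put $F_0=\lambda_{\theta^0}(t_0,\cdot)$ and $F=\lambda_\theta(t_0,\cdot)$. Suppose that $0<h\le1$ and that real polynomials $P_1,P_2$ of degree at most $\ell$ satisfy:*

*(a) $|P_1|+|P_2|\le h^2n^{1/2-\alpha}$ on the complex disc $|z|\le L$;*

*(b) $h\int_J|P_1|\ge\ell$;*

*(c) every $z\in\mathcal Z_n$ is either negligible, meaning $|P_1(z)|+|P_2(z)|\le1$, or separating, meaning that at $z$*
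$$P_1\cdot(F_0-F)>0,\qquad|F_0-F|\ge h,\qquad\Big|\frac{P_2}{P_1}-\frac{F_0+F}2\Big|\le\frac{|F_0-F|}4 .$$

*Then $\theta\notin\widehat\Theta$ on $\mathcal E$, for all $n$ beyond a threshold free of $\theta,h,P_1,P_2$.*

*Proof.* Let $\psi$ be the cutoff of Lemma 8.1. Let $w$ be the symmetric triangular density on $[t_0,t_0+\Delta]$, where $\Delta=he^{-AL}/(8A^2)$. Then $\|w'\|_\infty=h^{-2}n^{o(1)}$. For any $(\vartheta,Q)$, put
$$\mathcal T(\vartheta,Q)=\mathbb E_{\vartheta,Q}\int_0^\tau w(t)Y(t)\psi(Z)\big[P_1(Z)\lambda_\vartheta(t,Z)-P_2(Z)\big]dt .$$

*Continuity of $\mathcal T$.* The process $N$ has intensity $Y\lambda_\vartheta$. Integration by parts therefore gives
$$\mathcal T(\vartheta,Q)=-\int_0^\tau\Big\{w'(t)\,\mathbb E_{\vartheta,Q}[(P_1\psi)(Z)N(t)]+w(t)\,\mathbb E_{\vartheta,Q}[(P_2\psi)(Z)Y(t)]\Big\}dt .$$
By Fourier inversion and the independence of $\varepsilon$,
$$\mathbb E_{\vartheta,Q}[(P_1\psi)(Z)N(t)]=\frac1{2\pi}\int\frac{(P_1\psi)^*(-u)}{f_\varepsilon^*(u)}\,\mathbb E_{\vartheta,Q}[e^{iuU}N(t)]\,du,$$
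and likewise for $Y$.

Suppose that $\mathcal E$ occurs and that $\theta\in\widehat\Theta$. Then some $Q$ satisfies $\|M(\theta,Q)-M(\theta^0,Q^0)\|_{\mathbb H}\le2\ell/\sqrt n$. The Cauchy–Schwarz inequality, Lemma 8.1 and (a) yield
$$|\mathcal T(\theta^0,Q^0)-\mathcal T(\theta,Q)|\le n^{-\alpha+o(1)}.\tag{7.1}$$

*Size of $\mathcal T$.* For $z\in\mathcal Z_n$ and $t$ in the support of $w$, each hazard is within $h/8$ of its value at $t_0$. At a separating point we thus have
$$P_1\lambda_{\theta^0}-P_2\ge h|P_1|/8,\qquad P_1\lambda_\theta-P_2\le0 .$$
At negligible points, and for $|z|>L$, Lemma 8.1 gives $\psi|P_1\lambda_\vartheta-P_2|\le K$. Hence $\mathcal T(\theta,Q)\le K$.

By (A2) and (A3), $\mathbb P(X=\tau,Z\in dz)\ge c\,dz$ on $J$. With (b), this gives $\mathcal T(\theta^0,Q^0)\ge c\ell-K$. These two bounds contradict (7.1). ∎

### 7.2. Proof of Theorem 4.1

On $\mathcal E$, (3.1) gives $|\hat\theta-\theta^0|\le2|\tilde\theta-\theta^0|+n^{-1/2}$. This proves 1).

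For 2), put $\alpha'=\alpha/(2A)$. It suffices to exclude from $\widehat\Theta$, on $\mathcal E$, every $\theta$ with
$$\delta:=|\theta-\theta^0|\ge4A\ell^{\alpha/2}(r_{n,k}+1/n)+\ell^{-k/2}.\tag{7.2}$$
Take $t_0$ and $z_1,\dots,z_\nu$ from (R1), ordered so that $|z_1|\le\dots\le|z_\nu|$. Write $u_j(z)=(z-z_j)/(1+|z_j|)$.

*The rational function.* Approximate $f_{\beta^0}$ and $f_\beta$ in $\mathcal R_k$, combine the two approximants, and square the common denominator. This gives polynomials $P,W$ of degree at most $4k$ such that, on $\mathcal Z_n$,
$$W>0,\qquad\big|P/W-(F_0+F)/2\big|\le A(r_{n,k}+1/n)\,\omega .\tag{7.3}$$
Call $z\in\mathcal Z_n$ *good* if $|u_j(z)|\ge\ell^{-\alpha'}$ for all $j$. At a good point, (R1) gives $|F_0-F|\ge\delta\ell^{-\alpha/2}\omega$. By (7.2), this is at least four times the error in (7.3). It is also at least $h:=\ell^{-k}$, since $L=o(\ell)$.

Let $J'$ consist of the points of $J$ at distance at least $1/(4A^2)$ from every $z_j$. Its measure is at least $1/(2A)$. On $J'$ we have $|u_j|\ge c$ for all $j$, so its points are good and $|P|\le KW$ there.

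Normalize $(P,W)$ by $\int_{J'}W=1$. The inequalities of Remez and Bernstein [4, §5.1] imply that every polynomial $p$ of degree at most $m$ satisfies $\max_{|z|\le L}|p|\le K(KL)^m\int_{J'}|p|$. Since $L\le\ell^{1/2}\log\ell$, we obtain
$$|P|+|W|\le\ell^{3k}\quad\text{for complex }|z|\le L .$$

*The crossings.* Fix an integer $G\ge\max(2,6/\alpha')$, and let
$$S=\pm\prod_{j=1}^\nu u_j^{m_j},\qquad m_j\in\{2G^jk,\ 2G^jk+1\}.$$
The continuous function $F_0-F$ vanishes only among the $z_j$. We can therefore choose the sign and the parities so that $S\cdot(F_0-F)\ge0$ on $\mathcal Z$.

Suppose that $z\in\mathcal Z_n$ and $|u_j(z)|<\ell^{-\alpha'}$. Then $|z|\le1+2|z_j|$, so $|u_l(z)|\le3$ for $l>j$. For $l<j$ we use $|u_l(z)|\le\ell$ and $\sum_{l<j}m_l\le6G^{j-1}k$. Thus
$$|S(z)|\le K^k\,\ell^{\,6G^{j-1}k-2\alpha'G^jk}\le\ell^{-5k}.$$

*Conclusion.* Set $P_1=\ell^{2k}SW$ and $P_2=\ell^{2k}SP$. Good points are separating, and the other points of $\mathcal Z_n$ are negligible. Moreover $h\int_J|P_1|\ge\ell^kK^{-k}\ge\ell$.

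The degrees are $O(k)$, and $h^{-2}(|P_1|+|P_2|)\le\ell^{K_1k}$ on the disc, where $K_1$ depends only on $A$ and $\alpha$. For $c_0$ small this bound is at most $n^{1/4}$, and Proposition 7.1 applies. ∎

### 7.3. Proof of Corollary 4.1

Popov's theorem [15] states that, for $s\ge2$ and $k\ge s$, a function of $\mathcal V_s$ on an interval of length $l$ is within $K_sA\,l^{s-1}k^{-s}$ of $\mathcal R_k$ in the uniform norm. Hence $r_{n,k}\le KL^{s-1}k^{-s}$. Apply Theorem 4.1 with $\alpha$ arbitrarily small. ∎

### 7.4. Proof of Theorem 4.2

Fix a small $\alpha>0$, and numbers $a<a_1<a_2<a+1/A$. Put
$$\kappa=\frac{(1-\alpha)\ell}{2\log^2L}\ \text{ under (R2) alone},\qquad\kappa=\frac{(1-\alpha)\ell}{\log^2L}\ \text{ if (R3) also holds}.\tag{7.4}$$
We exclude every $\theta$ with $\delta=|\theta-\theta^0|\ge e^{-\kappa(\pi^2/2-2\alpha)}$. Since $\alpha$ is arbitrary, both assertions then follow.

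Take $t_0$ from (R2), and let $P,W$ be given by Lemma 8.2 for $(F_0+F)/2$. Let $q=\prod_j(z-z_j)$ be given by Lemma 8.3 for $d_{\theta,t_0}$. Define
$$S=\pm\prod_j(z-z_j)^{m_j},\qquad m_j\in\{2\lceil\ell^{0.4}\rceil,\ 2\lceil\ell^{0.4}\rceil+1\}.$$
The zeros of $F_0-F$ in $I=\{x\in\mathbb R:a_1\le|x|\le L\}$ are among the $z_j$, and so is $0$. We can therefore arrange that $S\cdot(F_0-F)\ge0$ on $I$.

The polynomial $S$ has degree $O(\ell^{0.9}\log\ell)$ and zeros in $[-KL,KL]$. Hence $|S|\le e^{o(\kappa)}$ on the disc $|z|\le L$. At least half of $J$ lies at distance at least $c/L$ from all the $z_j$, and there $|S|\ge e^{-o(\kappa)}$.

With $m=\lceil K_1\kappa\rceil$, put
$$P_1=(z/a_2)^{2m}SW,\qquad P_2=(z/a_2)^{2m}SP,\qquad h=4e^{-\kappa(\pi^2/2-\alpha)}.$$
The degrees are $O(\ell/\log\ell)$. On the disc we have $|P_1|+|P_2|\le n^{(1-\alpha)/2+o(1)}$, while $h=n^{-o(1)}$. So (a) holds with $\alpha/4$ in place of $\alpha$. For $K_1$ large,
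$$h\int_J|P_1|\ge e^{-K\kappa}\Big(\frac{a+1/A}{a_2}\Big)^{2m}\ge\ell,$$
which is (b). For (c), there are three cases.

* If $|z|\le a_1$, then $|P_1|+|P_2|\le e^{K\kappa}(a_1/a_2)^{2m}\le1$ for $K_1$ large.
* If $z\in I$ and $|q(z)|\le e^{-\ell^{0.6}}$, then $|S(z)|\le n^{-2+o(1)}$, so $z$ is negligible.
* At every other point of $I$, Lemma 8.3 gives $|F_0-F|\ge\delta e^{-2\ell^{0.6}}\ge h$. The approximation error is at most $h/4$, so $z$ is separating.

Proposition 7.1 completes the proof. ∎

### 7.5. Proof of Theorem 5.1

We use the two-point bound [16, Theorem 2.2]. If the laws of one observation under $(\theta,Q)$ and $(\theta',Q')$ have $\chi^2$-divergence at most $1/n$, then every estimator has risk at least $c|\theta-\theta'|^2$ under one of them.

Put $\bar f=\mathbf 1_J\star f_\varepsilon$, $\|\phi\|_*^2=\int|\phi|^2/\bar f$, and $\Phi(z)=f_\varepsilon(\cdot-z)$. For a complex measure $\zeta$, write $\|\zeta\|_*=\|\int\Phi\,d\zeta\|_*$.

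Given an integer $k$, let $R=k^{1-1/\rho}\le\sqrt k$. Jensen's inequality gives $1/\bar f(u)\le\int_Jdx/f_\varepsilon(u-x)$. Combining this with (N2) and $m!\ge k^me^{-k}$, we obtain
$$\|\Phi^{(m)}(z)\|_*/m!\le K^kR^{-m}\qquad\text{for }m\le2k\text{ and real }z=O(R).\tag{7.5}$$

#### 7.5.1. From measures to censoring laws

**Lemma 7.1.** *Let $\lambda_\theta=\eta F$, $\lambda_{\theta'}=\eta\tilde F$ and $H(t)=\int_0^t\eta\le K$. Let $\mu$ be a probability measure, and let $\Lambda\ge1+\max(F,\tilde F)$ be bounded on its support. Suppose that $\mu\ge c\,dz$, $\tilde F\ge c$ and $\Lambda\le K$ on $J$. Put $\mu_s=e^{-s\Lambda}\mu$.*

*For $0\le s\le H(\tau)$, let $\zeta_s$ be signed measures whose $\mu$-densities are continuously differentiable in $s$, with*
$$\zeta_0(\mathbb R)=0,\qquad\Lambda|\zeta_s|+|\dot\zeta_s|\le\mu_s/2 .\tag{7.6}$$
*Put $\xi_s=F\zeta_s+(F-\tilde F)\mu_s$. Then there are laws $Q$ and $Q'$ with $Z$-marginals $\mu+\zeta_0$ and $\mu$, each giving mass at least $c\,dz$ to $\{C=\tau,Z\in dz\}$ on $J$, such that the observed laws satisfy*
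$$\chi^2(P_{\theta,Q},P_{\theta',Q'})\le K\sup_s\big(\|\zeta_s\|_*^2+\|\dot\zeta_s\|_*^2+\|\xi_s\|_*^2\big).$$

*Proof.* With $s=H(t)$, define
$$Q(C\ge t,Z\in dz)=e^{sF}(\mu_s+\zeta_s),\qquad Q'(C\ge t,Z\in dz)=e^{s\tilde F}\mu_s .$$
By (7.6), both measures are nonincreasing in $t$, are at least $\mu_s/2$, and have mass one at $t=0$. So they define laws with the stated properties. The corresponding measures $\mathbb P(X\ge t,Z\in dz)$ are $\mu_s+\zeta_s$ and $\mu_s$.

The law of $(X,D,Z)$ has three parts: failure at time $t$, censoring at time $t<\tau$, and survival to $\tau$. Under $(\theta',Q')$ they are
$$\eta\tilde F\mu_s\,dt,\qquad\eta(\Lambda-\tilde F)\mu_s\,dt,\qquad\mu_{H(\tau)}.$$
Passing to $(\theta,Q)$ adds respectively $\eta\xi_s\,dt$, $-\eta(\dot\zeta_s+\xi_s)\,dt$ and $\zeta_{H(\tau)}$. After convolution with $f_\varepsilon$, the three densities under $(\theta',Q')$ are at least $c\eta\bar f$, $c\eta\bar f$ and $c\bar f$. The bound follows. ∎

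#### 7.5.2. Proof of 1) and 2)

Let $A_0=a+2$, and let $3A_0\le x_1\le\dots\le x_k$ be nodes to be chosen. Define
$$W(z)=\prod_j\Big(1+\frac{z^2}{x_j^2}\Big),\qquad\mathcal B(z)=\prod_j\frac{x_j+iz}{x_j-iz},\qquad\phi(z)=\frac{\mathcal B(z)-\mathcal B(-z)}{2i}.$$
On $\mathbb R$ we have $|\mathcal B|=1$, the function $\phi=\Im\mathcal B$ is odd, and $\phi^2=\frac12-\frac12\Re(\mathcal B^2)$.

*The covariate law.* Put $\Sigma=\sum_jx_j^{-2}$ and $m=\lfloor2A_0^2\Sigma\rfloor$. Let $\Pi$ consist of the terms of $W$ of degree at most $2m$, and let $g=\Pi/W$. Then $g(z)=\mathbb P(B_z\le m)$, where $B_z$ is a sum of independent Bernoulli variables with means $z^2/(x_j^2+z^2)$.

Markov's inequality gives $g\ge\frac12$ on $[-A_0,A_0]$. For $|z|\ge3A_0$ we have $\mathbb EB_z\ge\Sigma\min(|z|,x_1)^2/2\ge2m$, so Chebyshev's inequality gives $g(z)\le4/\mathbb EB_z$.

Both choices of nodes below satisfy, for large $n$,
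$$\Sigma\ge1,\qquad R\le\Sigma x_1^2,\qquad(m+1)\log R\le Kk .$$
The first two conditions give $1\le\int_{-R}^Rg\le K$. Let $\mu$ be the probability measure proportional to $g\mathbf 1_{[-R,R]}\,dz$. Its density is at most $1$, and at least $c$ on $J$.

*Nearly invisible perturbations.* Let $p\in\{1,2\}$ and $r=2k-2-2m$. The rational function $\mathcal B^pg$ has no pole in the closed upper half-plane and is $O(|z|^{2m-2k})$. By Cauchy's theorem, it annihilates all polynomials of degree less than $r$ when integrated over $\mathbb R$.

Let $\Phi_r$ be the Taylor polynomial of $\Phi$ at $0$ of degree $r-1$. Then
$$\int_{-R}^R\Phi\,\mathcal B^pg=\int_{-R}^R(\Phi-\Phi_r)\mathcal B^pg-\int_{|z|>R}\Phi_r\,\mathcal B^pg .$$
By (7.5), $\Phi-\Phi_r$ and $\Phi_r$ have norm at most $K^k(|z|/R)^r$ on their respective ranges. For $|z|\ge1$ we have $g(z)\le2^k|z|^{2m-2k}\prod_jx_j^2$. Hence $\int|z|^rg\le K^k\prod_jx_j^2$, and
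$$\|\mathcal B^p\mu\|_*\le K^k\prod_j(x_j/R)^2 .\tag{7.7}$$

*The two hypotheses.* For $0<h\le\frac12$, take $f=1+h\phi$, $\theta=1$ and $\theta'=1+h/32$. Apply Lemma 7.1 with $\eta=1$, $\Lambda=4$ and $\zeta_s=e^{-4s}\phi\mu/16$. Condition (7.6) holds because $|\phi|\le1$, $\phi$ is odd and $\mu$ is even. In
$$\xi_s=e^{-4s}\big(f\phi/16-hf/32\big)\mu$$
the constant terms cancel, leaving a bounded linear combination of $\Im(\mathcal B)\mu$ and $\Re(\mathcal B^2)\mu$. So $\mathcal M_n\ge ch^2$ whenever the right side of (7.7) is $o(n^{-1/2})$.

*Choice for 1).* Take $k=\lceil\ell\rceil$ and $x_j=c_1R$ for all $j$. Here $m\log R=o(k)$, so $K$ in (7.7) does not depend on $c_1$. For $c_1$ small, (7.7) is at most $(Kc_1^2)^k\le1/n$.

Since $\mathcal B(z)=\exp\{2ik\arctan(z/x_1)\}$, the chain rule gives
$$|\mathcal B^{(s)}(z)|\le K(k/x_1)^s/(1+z^2/x_1^2).$$
Thus $f\in\mathcal V_s$ for $h=ck^{-s}R^{s-1}$, which proves 1).

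*Choice for 2).* Take $k=\lceil(1+\alpha)\ell/(2\log L)\rceil$, $\kappa=k/\log R$ and $x_j=3A_0e^{j/\kappa}$. Then $\Sigma$ is of order $\kappa$, and (7.7) is at most $K^kR^{-k}=n^{-(1+\alpha)/2+o(1)}$.

Let $|\Re z|>a$. The $j$th factor of $\mathcal B(z)$ has modulus at most $1+2x_j/a$, and also at most $(x_j+|z|)/|x_j-|z||$. Use the first bound for the nodes with $|\log(|z|/x_j)|<1/\kappa$, of which there are at most two. Use the second bound and (8.1) for the others. This gives $|\mathcal B(z)|\le KR^2e^{\kappa\pi^2/2}$.

We may therefore take $h=cR^{-2}e^{-\kappa\pi^2/2}$. Since $\kappa\pi^2\sim(1+\alpha)\Xi_n/2$, letting $\alpha$ tend to zero slowly proves 2).

#### 7.5.3. Proof of 3)

Fix $0<\alpha<1$, $B_0=(a+2)/\alpha$ and $B\in[B_0,2B_0]$. Put
$$k=\Big\lceil\frac{(1+\alpha)\ell}{\log L}\Big\rceil,\qquad\kappa=\frac k{\log R},\qquad x_j=Be^{j/\kappa},\qquad G(z)=\prod_{j=1}^k\Big(1+\frac z{x_j}\Big).$$
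Let $\mu$ give mass $1/(4kG(x_j))$ to each of the points $\pm x_j$, and spread the remaining mass uniformly on $J$. Since $\sum_j1/x_j\le\kappa/B$,
$$\int G(|x|)\,\mu(dx)\le2e^{\alpha\kappa}.\tag{7.8}$$

*Moving mass to the opposite side.* For $x>0$, let $\mathcal L_j$ be the Lagrange polynomials of the nodes $-x_1,\dots,-x_k$, and put
$$e_x=\sum_j\mathcal L_j(x)\delta_{-x_j}-\delta_x .$$
Define $e_{-x}$ by reflection. These measures have total mass zero. By (8.1),
$$|\mathcal L_j(x)|\le\frac{G(x)}{x_j|G'(-x_j)|}=\frac{2G(x)}{G(x_j)}\prod_{l\ne j}\frac{x_l+x_j}{|x_l-x_j|}\le\frac{2G(x)}{G(x_j)}e^{\kappa\pi^2/2}.$$
With (7.8), this gives the inequality of measures
$$\int|e_x|\,\mu(dx)\le\big(1+16k\,e^{\kappa(\pi^2/2+\alpha)}\big)\mu .\tag{7.9}$$

*The two hypotheses.* Let $h=e^{-\kappa(\pi^2/2+2\alpha)}$, $F=f_{\beta_0}$, $\tilde F=f_{\beta_h}$ and $\Lambda=1+F+\tilde F$. Let $p_x$ be the branch opposite to $x$, namely $p^-_{\beta_0}$ for $x>a$ and $p^+_{\beta_0}$ for $x<-a$. By (R4),
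$$\tilde F(x)-F(x)=h\,b(x)\big(p_x(x)-F(x)\big)\qquad\text{with }|b|\le1 .$$
Set $\zeta_s=h\int b(x)e_x\,\mu_s(dx)$. On the support of $\mu$ we have $\Lambda\le KR=o(\kappa)$, so (7.9) implies (7.6). At the nodes that receive mass from $x$ we have $F=p_x$. Therefore
$$\xi_s=h\int b(x)\,(p_x\,e_x)\,\mu_s(dx).$$

*Their distance.* Let $p$ be $1$ or $p^\pm_{\beta_0}$. Cauchy's inequalities give $|p^{(m)}(z)|/m!\le e^{KR}R^{-m}$ for $z=O(R)$. With (7.5) and Leibniz's rule, we get $\|(p\Phi)^{(k)}(z)\|_*/k!\le K^kR^{-k}$.

Up to sign, $\int p\Phi\,de_x$ is the Lagrange interpolation error of $p\Phi$ at $x$. By the Hermite–Genocchi formula, it equals $G(|x|)\prod_jx_j$ times an average of $\pm(p\Phi)^{(k)}/k!$ over points of $[-BR,BR]$. Since $\prod_jx_j=B^kR^{(k+1)/2}$, inequality (7.8) yields
$$\|\zeta_s\|_*+\|\dot\zeta_s\|_*+\|\xi_s\|_*\le K^kR^{-k/2}=n^{-(1+\alpha)/2+o(1)}.$$
Lemma 7.1 then gives $\chi^2\le1/n$.

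Finally, average $Q$ and $Q'$ over $B$ uniform on $[B_0,2B_0]$. The $\chi^2$ bound is preserved by joint convexity. Each atom is spread over an interval of length at least one, so the averaged laws belong to $\mathcal Q(A_1)$, with $A_1$ free of $\alpha$ and $n$. Hence $\mathcal M_n\ge ch^2$. Since $\kappa\pi^2\sim(1+\alpha)\Xi_n$ and $\alpha$ is arbitrary, 3) follows. ∎

## 8. Appendix

**Lemma 8.1.** *Under (N1) there is a Schwartz function $\psi\ge0$, depending on $n$, with $\psi\ge c$ on $[-A,A]$ and $e^{A|z|}\psi(z)\le K$ on $\mathbb R$, that has the following property. If a polynomial $P$ of degree at most $\ell$ is bounded by $m$ on the disc $|z|\le L$, then*
$$\int(1+u^2)\Big|\frac{(P\psi)^*(u)}{f_\varepsilon^*(u)}\Big|^2du\le m^2n^{o(1)},$$
*and $|P(z)|e^{A|z|}\psi(z)\le m/n$ for real $|z|\ge L$.*

*Proof.* Put $\sigma=\ell/L$, $v=\sigma^{2-\rho}/(32A)$ and $\psi(z)=\sqrt v\int_{-A}^Ae^{-v(z-x)^2}dx$. Since $v\ge1/(32A)$, we have $\psi\ge c$ on $[-A,A]$. Also $\psi(z)\le2e^{-v(|z|-A)_+^2}$ on $\mathbb R$.

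The maximum principle gives $|P(z)|\le m\max(1,|z|/L)^\ell\le me^{\sigma|z|}$ on $\mathbb C$. The pointwise bounds follow, because $\sigma/v=o(L)$ and $vL^2/\ell\to\infty$.

In the Fourier transform of $P(z+x)e^{-vz^2}$, shift the line of integration by $(|u|-\sigma)_+/(2v)$, and then integrate over $x$. This gives
$$|(P\psi)^*(u)|\le Km\exp\Big\{A\sigma+\frac{\sigma^2}{4v}-\frac{(|u|-\sigma)_+^2}{4v}\Big\}.$$
Here $\sigma^2/(4v)=8A\sigma^\rho$, and $(|u|-\sigma)^2/(4v)\ge2A|u|^\rho$ for $|u|\ge2\sigma$. By (N1), the integral is at most $m^2e^{K\sigma^\rho}$, and $\sigma^\rho=o(\ell)$. ∎

We next record the estimates behind Newman's products. The function
$$\varphi(y)=\log\Big|\frac{1+e^y}{1-e^y}\Big|=2\sum_{m\ge1,\ m\text{ odd}}\frac{e^{-m|y|}}m$$
is positive and decreasing in $|y|$, and its integral over $\mathbb R$ is $\pi^2/2$. Therefore
$$\sum_{j\in\mathbb Z\setminus\{0\}}\varphi(j/\kappa)\le\kappa\pi^2/2 .\tag{8.1}$$
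Conversely, let $\alpha>0$ and let $y_0$ be large enough. For large $\kappa$, every progression $(y_j)$ of step $1/\kappa$ covering $[-y_0,y_0]$ satisfies
$$\sum_{1/y_0\le|y_j|\le y_0}\varphi(y_j)\ge\kappa(\pi^2/2-\alpha/4).\tag{8.2}$$

**Lemma 8.2.** *Fix $a_1>a$ and a small $\alpha>0$. Let $F$ be holomorphic on $\{|\Re z|>a\}$, real at real points, and bounded there by $Ke^{K|z|}$. Let $\kappa$ be the first value in (7.4). If both branches of $F$ are entire and satisfy this bound on $\mathbb C$, the second value is also allowed. Then there are real polynomials $P,W$ of degree $O(\ell/\log\ell)$ such that:*

*(i) $W\ge e^{-K\kappa}$ and $|F-P/W|\le e^{-\kappa(\pi^2/2-\alpha)}$ on $I=\{x\in\mathbb R:a_1\le|x|\le L\}$;*

*(ii) $|P|+|W|\le e^{K\kappa}$ on $[-a_1,a_1]$;*

*(iii) $|P|+|W|\le n^{(1-\alpha)/2+o(1)}$ on the disc $|z|\le L$.*

*Proof for entire branches.* Let $T^\pm$ be the Taylor polynomials of degree $\lceil\kappa\rceil$ of the two branches. Since $L=o(\kappa)$, Cauchy's inequalities show that on $|z|\le L$ they are bounded by $e^{KL}$ and lie within $e^{-5\kappa}$ of the branches.

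Let $G(z)=\prod_j(1+z/x_j)$, the product being over the nodes $x_j=Be^{j/\kappa}\le\ell$ with $j\ge1$. Here $B$ is a small constant. Put
$$W(z)=G(z)+G(-z),\qquad P(z)=G(z)T^+(z)+G(-z)T^-(z).$$
Then $W\ge2$ on $\mathbb R$. By (8.2), $|G(-x)|/G(x)\le e^{-\kappa(\pi^2/2-\alpha/4)}$ for $a_1\le x\le L$. Since
$$P/W-T^+=G(-x)(T^--T^+)/W,$$
assertion (i) follows for $x>0$, and by symmetry for $x<0$.

Assertions (ii) and (iii) follow from $\log G(a_1)\le a_1\kappa/B$ and $\log G(L)\le\frac\kappa2\log^2L+O(\kappa\log\ell)$.

*Proof for half-planes.* Fix $a<a_0<a_1$, and let $\Gamma$ be the positively oriented boundary of $\{|\Re z|>a_0,\ |z|<2L\}$. Use the nodes $x_j=a_1e^{j/\kappa}\le L$ with $j\ge1$, and put $m=2\lceil K_2\kappa\rceil$. Define
$$V=(z^2-a_1^2)^m\Big(1-\frac{z^2}{L^2}\Big)^m\prod_j\Big(1-\frac{z^2}{x_j^2}\Big),\qquad W=(z^2-a_0^2)^m\prod_j\Big(1+\frac{z^2}{x_j^2}\Big).$$
Then $W\ge e^{-K\kappa}$ on $I$, and $V/W=\varrho_0(\varrho_1\varrho_2)^m$, where
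$$\varrho_0=\prod_j\frac{x_j^2-z^2}{x_j^2+z^2},\qquad\varrho_1=\frac{z^2-a_1^2}{z^2-a_0^2},\qquad\varrho_2=1-\frac{z^2}{L^2}.$$
We claim that, for a suitable $K_2$,
$$|V/W|\le e^{-\kappa(\pi^2-\alpha)/4}\ \text{ on }I,\qquad|W/V|\le e^{-\kappa(\pi^2-\alpha)/4}\ \text{ on }\Gamma.\tag{8.3}$$

Consider first the range $K_1\le|z|\le L/K_1$, with $K_1$ large. The numbers $y_j=2\log(|z|/x_j)$ have step $2/\kappa$ and cover $[-y_0,y_0]$.

* On $I$ we have $|\varrho_1\varrho_2|\le1$ and $|\varrho_0|=\exp\{-\sum_j\varphi(y_j)\}$, so (8.2) gives the claim.
* On $\Gamma$ we have $\Re(z^2)\le0$. So $\varrho_1$, $\varrho_2$ and every factor of $\varrho_0$ have modulus at least $1$. Moreover $\arg(-z^2)=O(1/K_1)$. As $K_1\to\infty$, the log-modulus of the $j$th factor therefore tends to $\varphi(y_j)$, uniformly for $1/y_0\le|y_j|\le y_0$. Again (8.2) gives the claim.

Now fix $K_1$ and consider the remaining points.

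* On $I$ we have $|\varrho_0|\le1$ and $|\varrho_1\varrho_2|\le1-c$.
* On the vertical parts of $\Gamma$, we have $|\varrho_1|\ge1$ and $|\varrho_2|\ge1-a_0^2/L^2$. In addition, $|\varrho_1|\ge1+c$ if $|z|\le K_1$, and $|\varrho_2|\ge1+c$ if $|z|\ge L/K_1$. On the arcs, $|\varrho_2|\ge3$ and $\varrho_1\to1$. In all cases $|\varrho_1\varrho_2|\ge1+c$.
* On $\Gamma$, each factor of $\varrho_0$ has modulus at least $\max(c,e^{-\varphi(y_j)})$, because $|z\pm x_j|\ge c(|z|+x_j)$. Hence $|\varrho_0|\ge e^{-K\kappa}$.

Taking $K_2$ large proves (8.3). Now set
$$P(x)=\frac1{2\pi i}\oint_\Gamma\frac{W(x)-V(x)W(z)/V(z)}{z-x}\,F(z)\,dz .$$
The integrand is a polynomial in $x$, and $P$ is real by conjugation symmetry. For $x\in I$, Cauchy's formula gives
$$F(x)-\frac{P(x)}{W(x)}=\frac1{2\pi i}\oint_\Gamma\frac{V(x)W(z)}{W(x)V(z)}\,\frac{F(z)}{z-x}\,dz .$$
By (8.3), its modulus is at most $e^{KL-\kappa(\pi^2-\alpha)/2}$. This proves (i).

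Finally, let $r>0$. For each $z\in\Gamma$, one of the circles $|x|=r+1$ and $|x|=r+3$ is at distance at least $1$ from $z$. Applying the maximum principle to the integrand that defines $P$, we get
$$\max_{|x|\le r}|P|\le e^{KL}\max_{|x|\le r+3}(|V|+|W|).$$
The last maximum is at most $e^{K\kappa}$ for $r=a_1$, and at most $\exp\{\kappa\log^2L+O(\kappa\log\ell)\}$ for $r=L$. This proves (ii) and (iii). ∎

**Lemma 8.3.** *Let $d=d_{\theta,t}$ be as in (R2), and let $a_1>a$. There is a monic polynomial $q$ of degree at most $KL$, with $q(0)=0$ and all its zeros in $[-KL,KL]$, such that $|d(x)|\ge L^{-KL}|q(x)|$ for real $a_1\le|x|\le L$.*

*Proof.* By (4.1), the function $g(z)=c\,d(z+a)e^{-Az-2A\sqrt z}$ is bounded by $1$ on $\Re z>0$. It also satisfies $|g(z_0)|\ge c$ for some $z_0\in[1,2]$.

Write $g$ as the Blaschke product of its zeros $w$ times a zero-free function $g_1$ with $|g_1|\le1$ [8, Ch. II]. Evaluation at $z_0$ gives
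$$\sum_w\frac{\Re w}{|z_0+w|^2}\le K,\qquad-\log|g_1(z_0)|\le K .$$
By Harnack's inequality, $-\log|g_1(x)|\le KL$ for $x\in I_0=[a_1-a,L]$.

Call $w$ *near* if $|x-w|<|x+w|/2$ for some $x\in I_0$. In that case $x/3<\Re w\le|w|<3x$, so $w$ contributes at least $c/L$ to the sum above. There are thus at most $KL$ near zeros. For any other zero, and $x\in I_0$,
$$-\log\Big|\frac{x-w}{x+w}\Big|=\frac12\log\Big(1+\frac{4x\Re w}{|x-w|^2}\Big)\le\frac{8x\Re w}{|x+w|^2}\le KL\,\frac{\Re w}{|z_0+w|^2}.$$
Consequently,
$$|g(x)|\ge e^{-KL}\prod_{w\text{ near}}\frac{|x-\Re w|}{KL},\qquad x\in I_0 .$$

Argue in the same way in the left half-plane. Take as zeros of $q$ the points $a+\Re w$, their counterparts on the left, and $0$. Every factor of $q$ is at most $KL$ in modulus on $[-L,L]$, and the bound follows. ∎

**Lemma 8.4.** *Gaussian laws, with $\rho=2$, and symmetric stable laws of index $\rho\in(1,2)$ satisfy (N1) and (N2) for some $A$.*

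*Proof.* Condition (N1) is immediate. For (N2), we may rescale.

For the standard Gaussian density and complex $z$, we have $\int|f_\varepsilon(u-z)|^2/f_\varepsilon(u)\,du=e^{|z|^2}$. This covers $m=0$. Cauchy's formula on a circle of radius $\sqrt m$ covers $m\ge1$.

A symmetric stable density is comparable to $(1+|u|)^{-1-\rho}$, which settles $m=0$. For $m\ge1$, use $1/f_\varepsilon(u)\le K(1+z^4)(1+(u-z)^4)$. With $\phi_m(t)=t^me^{-|t|^\rho}$, Plancherel's formula gives
$$\int(1+u^4)f_\varepsilon^{(m)}(u)^2du\le K\int\big(\phi_m^2+(\phi_m'')^2\big)\le K^{m+1}(m!)^{2/\rho}.\qquad∎$$
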